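\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bv}{\beta_{vl}}
\newcommand{\bs}{\beta_{sl}}
\newcommand{\Gc}{\overline{G}}
\newcommand{\KG}{\mathrm{KG}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{On Equality in the Nordhaus-Gaddum Bounds for Vector Linear Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite field, and let $a$ and $b$ be the vector linear broadcast rates, over that field, of a side-information graph on $n$ vertices and of its complement. Bhavana and Krishnan proved that $ab\geq n$ and $a+b\geq 2\sqrt n$, and asked for more graphs that meet their bounds. We show that equality in the product bound has a threshold at rate $3$. If $2<a<3$, then $ab\geq n+a-2$, even for directed graphs. For undirected graphs the excess $ab-n$ is at least $1/2$ in this range, and it grows polynomially with $n$ for each fixed $a\in(2,5/2)$. In contrast, $ab=n$ holds for a family of undirected graphs whose rates are dense in $[3,\infty)$. The closure of the set of rates at which the bound is attained is therefore exactly $\{1,2\}\cup[3,\infty)$. At every rational rate inside the gap, the excess can still be $o(n)$. Finally, the least value of $a+b$ over graphs on $n$ vertices is $2\sqrt n+O(n^{-\delta})$, where $\delta>0$ depends only on the characteristic.
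\end{abstract}

\section{Introduction}
\label{sec1}
In index coding \cite{BK}, one sender serves several receivers over a noiseless broadcast link. Each receiver wants one message and already holds some of the others, as recorded by a \textit{side-information graph} $G$. The \textit{broadcast rate} $\beta(G)$ is the infimum of the number of transmitted symbols per message symbol. Restricting the sender to vector linear or scalar linear codes over a field $\F$ gives the rates $\bv(G)$ and $\bs(G)$.

Nordhaus and Gaddum \cite{NoG} showed that $\chi(G)\chi(\Gc)\geq n$ for every graph on $n$ vertices. The extremal graphs were described by Finck \cite{Fin}, and fractional and circular versions were studied by Brown and Hoshino \cite{BH}. The same inequality holds for $\bs$ \cite{Pee,LS}. Bhavana and Krishnan \cite{BhK} proved that every graph, directed or not, satisfies
\begin{equation}
\label{product}
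\bv(G)\,\bv(\Gc)\geq n,
\end{equation}
and deduced that
\begin{equation}
\label{sum}
\bv(G)+\bv(\Gc)\geq 2\sqrt n.
\end{equation}
For undirected graphs, (\ref{product}) also follows from the multiplicativity of the fractional Haemers bound \cite{BC}. Both rates must be taken over the same field, since the product can be $n^{o(1)}$ when the characteristics differ \cite{LS}.

The search for more graphs that meet these bounds was proposed in \cite{BhK}. The examples for (\ref{product}) given there have integer rates. Some half-integer examples are implicit in work on Kochen-Specker sets. The $18$ vectors of \cite{CEG} give the rates $(9/2,4)$ over $\mathbb R$, the $21$ vectors of \cite{LBPC} give $(7/2,6)$ over $\mathbb C$, and \cite{CMNR} extends the latter to larger half-integers. In the other direction, Rosenfeld \cite{Ros} proved that $n$ unit vectors of a Euclidean space, with an orthogonal pair among every three, span at least $n/2$ dimensions. This has no analogue for index codes, since triangle-free graphs can have linear rate $o(n)$ (see, for instance, \cite{HX}). To our knowledge, no rate above $2$ was known to be incompatible with equality in (\ref{product}), and the known equality cases were not dense in any interval.

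This paper determines, up to closure and over every finite field, the rates at which (\ref{product}) is attained. Section \ref{sec2} fixes the definitions. In Section \ref{sec3} we strengthen (\ref{product}) by a term that counts vertices whose joint neighbourhood is independent (Theorem \ref{thmlower}). It follows that equality is impossible when $2<\bv(G)<3$. For undirected graphs of any fixed rate in $(2,5/2)$, the product exceeds $n$ by a polynomial amount (Theorem \ref{thmgap}).

In Section \ref{sec4} we show that there is no further gap. Complements of suitable Kneser graphs attain (\ref{product}) at a dense set of rates in $[3,\infty)$, so the closure of the set of attained rates is $\{1,2\}\cup[3,\infty)$ (Theorem \ref{thmmain}). The same graphs show that (\ref{product}) cannot be improved by a constant factor at any rational rate inside the gap. In Section \ref{sec5} we combine these graphs to show that (\ref{sum}) is tight for all $n$ up to an additive error that tends to zero (Theorem \ref{thmsum}). Section \ref{discussion} lists what remains open.

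\textit{Notations and Terminology}: The field $\F$ is fixed throughout, and $p$ is its characteristic. We write $[n]=\{1,\ldots,n\}$. The symbols $\alpha$, $\omega$, $\chi$ and $\chi_f$ stand for the independence, clique, chromatic and fractional chromatic numbers. A set of vertices in a directed graph is \textit{independent} if it spans no edge in either direction. The \textit{join} of several graphs is their disjoint union together with all edges between different parts. For an integer $j\geq0$ we regard $\binom xj$ as a polynomial in $x$, and we put $\binom xj=0$ for $j<0$.

\section{Definitions}
\label{sec2}
A side-information graph $G$ on $[n]$ is specified by sets $S_u\subseteq[n]\setminus\{u\}$. Receiver $u$ wants $x_u\in\F^t$ and knows $x_v$ for $v\in S_u$. Its \textit{interference set} is
\[
I_u=[n]\setminus(S_u\cup\{u\}).
\]
The complement $\Gc$ is obtained by exchanging $S_u$ and $I_u$ for every $u$. The graph is undirected if $v\in S_u$ implies $u\in S_v$.

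A linear code of length $l$ transmits $\sum_v B_vx_v$, where each $B_v$ is an $l\times t$ matrix over $\F$. Receiver $u$ can decode exactly when
\begin{equation}
\label{decode}
\rank B_u=t\quad\text{and}\quad \im B_u\cap\sum_{v\in I_u}\im B_v=\{0\}.
\end{equation}
The rate $\bv(G)$ is the infimum of $l/t$ over all such codes, and $\bs(G)$ is the least $l$ when $t=1$. We do not assume that the infimum is attained. Neither rate increases on passing to an induced subgraph.

We use two known facts. First, $\bs(G)$ is the least rank of an $n\times n$ matrix $M$ over $\F$ with $M_{uu}=1$ and $M_{uv}=0$ for $v\in I_u$ \cite{YBJ,LS}. Second, for $k\geq2d$, let $K_{k/d}$ be the graph on $\mathbb Z_k$ in which two vertices are adjacent when their cyclic distance is at least $d$. Let $\omega_c(H)$ be the largest reduced fraction $k/d$ such that $K_{k/d}$ is an induced subgraph of $H$, with $\omega_c(H)=1$ if $H$ has no edges. Every undirected graph satisfies
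\begin{equation}
\label{sandwich}
\alpha(G)\leq\omega_c(\Gc)\leq\beta(G)\leq\bv(G)\leq\chi_f(\Gc);
\end{equation}
see \cite{BKL} and \cite[Lemma 3]{BhK}.

We define the \textit{excess} of a graph $G$ on $n$ vertices as
\[
\Delta(G)=\bv(G)\,\bv(\Gc)-n,
\]
and call $G$ \textit{extremal} if $\Delta(G)=0$. It will be convenient to describe codes by projections, as in the following standard lemma.

\begin{lemma}
\label{lemproj}
If $G$ has a linear code with parameters $l$ and $t$, then there are linear maps $P_1,\ldots,P_n$ on $\F^l$, each of rank $t$, with $P_u^2=P_u$ and with $P_uP_v=0$ for all $v\in I_u$.
\end{lemma}
\begin{IEEEproof}
By (\ref{decode}), the space $\sum_{v\in I_u}\im B_v$ extends to a complement of $\im B_u$. Let $P_u$ be the projection onto $\im B_u$ along this complement.
\end{IEEEproof}

We call projections \textit{mutually annihilating} if the product of any two distinct ones, in either order, is zero. The sum of such projections is a projection onto the direct sum of their images.

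\section{An Improved Lower Bound for the Product}
\label{sec3}
In this section we strengthen (\ref{product}) and deduce that no extremal graph has a rate between $2$ and $3$.

For $U\subseteq[n]$ put $N(U)=\bigcup_{u\in U}I_u$. Borrowing a term from \cite{GJS}, we call $U$ \textit{strongly independent} in $\Gc$ if both $U$ and $N(U)$ are independent in $\Gc$. For undirected graphs this says that no walk of length $1$ or $3$ in $\Gc$ has both ends in $U$. Let $s(\Gc)$ be the largest size of such a set.

The proof of (\ref{product}) in \cite{BhK} takes the tensor product of the two codes and finds $n$ independent subspaces in it. We start in the same way, and then show that a strongly independent set forces part of the tensor product to remain unused.

\begin{theorem}
\label{thmlower}
Every graph $G$ on $n$ vertices, directed or undirected, satisfies
\[
\bv(G)\,\bv(\Gc)\geq n+\bigl(\bv(G)-2\bigr)\,s(\Gc).
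\]
\end{theorem}
\begin{IEEEproof}
Take a linear code for $G$ with parameters $l,t$ and one for $\Gc$ with parameters $l',t'$. Lemma \ref{lemproj} gives projections $P_v$ of rank $t$ on $X=\F^l$ and $Q_v$ of rank $t'$ on $Y=\F^{l'}$ such that
\[
P_uP_v=0\ \ (v\in I_u),\qquad Q_uQ_v=0\ \ (v\in S_u).
\]
The projections $E_v=P_v\otimes Q_v$ are mutually annihilating. Hence $E=\sum_vE_v$ is a projection of rank $ntt'$ on $X\otimes Y$.

Let $U$ be strongly independent in $\Gc$, and put $N=N(U)$ and $m=|U|t'$. Since $U$ is independent in $\Gc$, the sets $U$ and $N$ are disjoint, and the $Q_u$ with $u\in U$ are mutually annihilating. So $Q_U=\sum_{u\in U}Q_u$ has rank $m$. A vertex outside $U\cup N$ lies in $S_u$ for every $u\in U$, and therefore
\begin{equation}
\label{outside}
Q_UQ_v=0\qquad(v\notin U\cup N).
\end{equation}

Since $N$ is independent in $\Gc$, the $Q_v$ with $v\in N$ are also mutually annihilating. Thus
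\[
Y=Y_*\oplus\bigoplus_{v\in N}\im Q_v,\qquad Y_*=\bigcap_{v\in N}\ker Q_v,
\]
where $Y_*=Y$ if $N$ is empty. As $Q_U$ has rank $m$, we can choose $y_1,\ldots,y_m$, each lying in a single summand, such that $Q_Uy_1,\ldots,Q_Uy_m$ are linearly independent. Put $X_j=X$ if $y_j\in Y_*$, and $X_j=\ker P_v$ if $y_j\in\im Q_v$ with $v\in N$. Define
\[
Z=\bigoplus_{j=1}^m X_j\otimes y_j .
\]
This space has the following properties.
\begin{itemize}
\item Its dimension is at least $m(l-t)$.
\item The map $\mathrm{id}\otimes Q_U$ is injective on $Z$, since the vectors $Q_Uy_j$ are independent.
\item For $w\in N$ we have $E_wZ=0$. Indeed, for each $j$, either $Q_wy_j=0$, or $y_j\in\im Q_w$ and $P_wX_j=0$.
\end{itemize}

Let $Z'$ be the kernel of $\sum_{u\in U}E_u$ on $Z$. This map has rank at most $|U|tt'=mt$, so $\dim Z'\geq m(l-2t)$.

We claim that $Z'\cap\im E=\{0\}$. If $z$ lies in both spaces, then
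\[
z=Ez=\sum_{v\notin U\cup N}E_vz .
\]
By (\ref{outside}) we get $(\mathrm{id}\otimes Q_U)z=0$, and hence $z=0$.

Comparing dimensions in $X\otimes Y$ now gives
\[
ll'\geq ntt'+|U|t'(l-2t).
\]
Divide by $tt'$, and let $l/t$ and $l'/t'$ tend to $\bv(G)$ and $\bv(\Gc)$.
\end{IEEEproof}

\begin{remark*}
The coefficient $\bv(G)-2$ is best possible. Let $\Gc$ be the disjoint union of a clique on $a\geq3$ vertices and $j$ edges. By (\ref{sandwich}) the two rates are $a$ and $j+1$. Here $n=a+2j$ and $s(\Gc)=j$, so Theorem \ref{thmlower} holds with equality.
\end{remark*}

We next show that a rate below $3$ forces strongly independent sets to exist, and that smaller rates force larger ones.

\begin{theorem}
\label{thmgap}
Let $G$ have $n$ vertices, and suppose that $a=\bv(G)$ satisfies $2<a<3$.
\begin{enumerate}[(i)]
\item Whether $G$ is directed or not, $\Delta(G)\geq a-2$.
\item If $G$ is undirected, then
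\[
\Delta(G)\geq\max\{a-2,\,3-a\}\geq\tfrac12 .
\]
\item If $G$ is undirected and $a<5/2$, then
\[
\Delta(G)\geq(a-2)(n/2)^{1/4}.
\]
\item If $G$ is undirected and $a<2+\frac1{3j+1}$ for an integer $j\geq1$, then
\[
\Delta(G)\geq\tfrac12(a-2)\,n^{j/(j+1)}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{thmlower}, it is enough to bound $s=s(\Gc)$ from below.

(i) Fix a vertex $u$. Suppose that $v,w\in I_u$ and $w\in I_v$. By (\ref{decode}), the sum $\im B_u+\im B_v+\im B_w$ is then direct in every linear code for $G$, which gives $a\geq3$. So $I_u$ is independent in $\Gc$, and $s\geq1$.

For the other parts, let $H=\Gc$ be undirected. As $a>2$, (\ref{sandwich}) shows that $H$ is not bipartite. Let $2h+1$ be the length of a shortest odd cycle of $H$. This cycle is induced and is isomorphic to $K_{(2h+1)/h}$, so
\begin{equation}
\label{girth}
a\geq2+1/h.
\end{equation}
In particular $h\geq2$. Note that $H$ has no closed walk of odd length less than $2h+1$.

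(ii) Let $c_0,\ldots,c_{2h}$ be the vertices of the cycle in order, and let $U=\{c_0,c_2,\ldots,c_{2h-4}\}$. A walk of length $1$ or $3$ with both ends in $U$ could be closed along the cycle to an odd walk of length at most $2h-1$. Thus $U$ is strongly independent and $s\geq h-1$. By (\ref{girth}),
\[
\Delta(G)\geq(a-2)(h-1)\geq1-(a-2)=3-a.
\]
Together with (i), this proves (ii).

(iii) Here (\ref{girth}) gives $h\geq3$, so $H$ has no closed walk of length $3$ or $5$. The neighbourhood of each vertex is therefore strongly independent, and all degrees are at most $s$. Every neighbour of a vertex $x$ is also the end of a walk of length $3$ from $x$. So the walks of length $1$ or $3$ from $x$ end in at most $s^3$ vertices, none of which is $x$. A greedy choice gives $s\geq n/(1+s^3)$, and hence $2s^4\geq n$.

(iv) Here $h\geq3j+2$, and we use the usual ball-growing argument. Start with $R=[n]$ and $U=\emptyset$. While $R$ is nonempty, pick $x\in R$, and let $R_i$ be the set of vertices of $R$ at distance at most $3i$ from $x$ in $H$. Since $|R_0|=1$ and $|R_{j+1}|\leq n$, some $i\leq j$ satisfies
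\[
|R_{i+1}|\leq n^{1/(j+1)}|R_i|.
\]
Split $R_i$ by the parity of the distance from $x$. Add the larger part to $U$, and delete $R_{i+1}$ from $R$.

Vertices added in different rounds are at distance at least $4$. A walk of length $1$ or $3$ between vertices added in the same round would give an odd closed walk through $x$ of length at most $6j+3<2h+1$. So the final set $U$ is strongly independent. In each round, the number of vertices added is at least $\frac12n^{-1/(j+1)}$ times the number deleted. Hence $|U|\geq\frac12n^{j/(j+1)}$.
\end{IEEEproof}

This gives a complete list of the undirected extremal graphs of rate below $3$.

\begin{corollary*}
An undirected graph $G$ with $\bv(G)<3$ is extremal if and only if $G$ is complete or $\Gc$ is a bipartite graph with a perfect matching.
\end{corollary*}
\begin{IEEEproof}
Complete graphs have the rates $1$ and $n$. If $\Gc$ is not bipartite, then $\bv(G)>2$ as in (\ref{girth}), and $G$ is not extremal by Theorem \ref{thmgap}. If $\Gc$ is bipartite and has an edge, then (\ref{sandwich}) and K\H{o}nig's theorem give $\bv(G)=2$ and $\bv(\Gc)=\alpha(\Gc)$. The latter equals $n/2$ exactly when $\Gc$ has a perfect matching.
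\end{IEEEproof}

\section{Graphs that Meet the Product Bound}
\label{sec4}
We now show that $3$ is the true threshold. Extremal graphs of non-integer rate cannot be obtained by using fractional clique covers on both sides. Indeed, $\chi_f(G)\geq n/\alpha(G)$ and $\chi_f(\Gc)\geq\alpha(G)$. So $\chi_f(G)\chi_f(\Gc)=n$ forces $\chi_f(\Gc)=\alpha(G)$, and by symmetry both factors are integers. We shall use a fractional clique cover on one side and a scalar linear code on the other.

The \textit{Kneser graph} $\KG(k,d)$ has the $d$-subsets of $[k]$ as vertices, with disjoint sets adjacent. Our scalar code comes from an intersection matrix of the kind used by Ray-Chaudhuri and Wilson \cite{RW} and by Frankl and Wilson \cite{FW}. Their method bounds its rank by $\binom k{d-1}$. The next lemma lowers this bound when $k-2d$ is divisible by a large power of $p$. For $d=2$, ranks of this type were computed in \cite{BvE}.

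\begin{lemma}
\label{lemkneser}
Let $d\geq1$ and $k>2d$, and let $r$ be a power of $p$ that divides $k-2d$. Then
\[
\bs(\KG(k,d))\leq\binom{k-1}{d-1}+\binom{k-1}{d-1-r}.
\]
\end{lemma}
\begin{IEEEproof}
For $d$-subsets $A,A'$ of $[k]$, put
\[
M_{AA'}=\binom{|A\cap A'|-1}{d-1}.
\]
This equals $1$ if $A=A'$, equals $(-1)^{d-1}$ if the sets are disjoint, and equals $0$ otherwise. So $\bs(\KG(k,d))$ is at most the rank of $M$ over $\F$.

List the $\binom{k-1}{d-1}$ sets that contain $k$ first. They intersect pairwise, so
\[
M=\begin{pmatrix}I&C\\C^T&D\end{pmatrix}
\]
and
\[
\rank M=\binom{k-1}{d-1}+\rank(C^TC-D).
\]

Let $A,A'\subseteq[k-1]$ be $d$-sets, and write $x=|A\cap A'|$ and $m=k-2d$. The entry $(C^TC)_{AA'}$ counts the $d$-sets that contain $k$ and avoid $A\cup A'$. By Vandermonde's identity,
\[
(C^TC)_{AA'}=\binom{m+x-1}{d-1}=\sum_{j\geq0}\binom mj\binom{x-1}{d-1-j}.
\]
The term $j=0$ is $D_{AA'}$. In characteristic $p$ we have $(1+z)^m=(1+z^r)^{m/r}$, so $\binom mj$ vanishes in $\F$ unless $r$ divides $j$. Hence $C^TC-D$ is the reduction modulo $p$ of the integer matrix $F$ with entries $f(|A\cap A'|)$, where
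\[
f(x)=\sum_{i\geq1}\binom m{ir}\binom{x-1}{d-1-ir}.
\]

Put $e=d-1-r$. If $e<0$, then $f=0$ and we are done. Otherwise $f$ has degree at most $e$, and we finish with the argument of \cite{RW,FW}. Let $W_i$ be the inclusion matrix whose rows are the $d$-subsets and whose columns are the $i$-subsets of $[k-1]$. The entries of $W_iW_i^T$ are $\binom{|A\cap A'|}i$, so $F$ is a rational combination of the matrices $W_iW_i^T$ with $i\leq e$. Adding the columns of $W_e$ indexed by the supersets of an $i$-set gives $\binom{d-i}{e-i}$ times the corresponding column of $W_i$. Thus, over $\mathbb Q$, all columns of $F$ lie in the column space of $W_e$, and $F$ has rank at most $\binom{k-1}e$. Reduction modulo $p$ does not increase the rank.
\end{IEEEproof}

\begin{theorem}
\label{thmkneser}
Let $k,d,r$ be as in Lemma \ref{lemkneser}, and let $G$ be the complement of $\KG(k,d)$. Then $\bv(G)=k/d$ and
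\begin{equation}
\label{kneserexcess}
\Delta(G)\leq\frac kd\binom{k-1}{d-1-r}.
\end{equation}
In particular, $G$ is extremal if $r\geq d$.
\end{theorem}
\begin{IEEEproof}
The sets that contain a given point are independent in $\KG(k,d)$. Giving weight $1/d$ to each of these $k$ families shows that $\chi_f(\Gc)\leq k/d$. Let $g=\gcd(k,d)$. The cyclic intervals of length $d$ that start at multiples of $g$ induce $K_{(k/g)/(d/g)}$, so $\omega_c(\Gc)\geq k/d$. By (\ref{sandwich}), $\bv(G)=k/d$.

The number of vertices is $\binom kd=\frac kd\binom{k-1}{d-1}$, so Lemma \ref{lemkneser} gives (\ref{kneserexcess}). If $r\geq d$, the right side is zero, and $\Delta(G)\geq0$ by (\ref{product}).
\end{IEEEproof}

\begin{remark*}
In characteristic $3$, the graph $\KG(7,2)$ gives $\frac72\cdot6=21$. In characteristic $2$, the graph $\KG(10,3)$ gives $\frac{10}3\cdot36=120$. Whenever $r\geq d$, both codes meet the lower bounds in (\ref{sandwich}), so they are optimal among nonlinear codes as well.
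\end{remark*}

Theorems \ref{thmgap} and \ref{thmkneser} together give our main result.

\begin{theorem}
\label{thmmain}
Over every finite field, the closure of the set
\[
\{\bv(G): G\text{ is extremal}\}
\]
is $\{1,2\}\cup[3,\infty)$. This holds whether $G$ ranges over undirected graphs or over all directed graphs.
\end{theorem}
\begin{IEEEproof}
If every $I_u$ is empty, then $\bv(G)=1$. Otherwise $\bv(G)\geq2$ by (\ref{decode}). Theorem \ref{thmgap}(i) excludes the interval $(2,3)$.

Conversely, $K_2$ and its complement are extremal and have the rates $1$ and $2$. Given a real number $a\geq3$ and a power $r$ of $p$, put $d=\lceil r/(a-2)\rceil$ and $k=2d+r$. Then $d\leq r$, so Theorem \ref{thmkneser} gives an undirected extremal graph of rate $2+r/d$. This rate tends to $a$ as $r\to\infty$.
\end{IEEEproof}

\subsection{How small the excess can be inside the gap}
The constant $1/2$ in Theorem \ref{thmgap}(ii) cannot be raised above $1$. If $\Gc$ is a cycle of length $n=2h+1\geq5$, then (\ref{sandwich}) gives $a=2+1/h$ and $\bv(\Gc)\leq n/2$. So $\Delta(G)\leq a/2$, and the bound $3-a$ is asymptotically sharp as $a\to2$.

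At the other end, take $d=r+1$ and $k=3d-1$ in Theorem \ref{thmkneser}. Then $a=3-1/d$ and $\Delta(G)\leq a$. So the bound $a-2$ is sharp within a factor $3+o(1)$ as $a\to3$.

For a fixed rate, the polynomial bounds in Theorem \ref{thmgap} cannot be made linear in $n$.

\begin{theorem}
\label{thmnear}
For every rational $a>2$ there are $\delta>0$ and undirected graphs $G$ with arbitrarily many vertices $n$ such that $\bv(G)=a$ and $\Delta(G)\leq n^{1-\delta}$.
\end{theorem}
\begin{IEEEproof}
Write $a=k_0/d_0$ with positive integers $k_0,d_0$. Let $r$ be any power of $p$, and apply Theorem \ref{thmkneser} with $k=k_0r$ and $d=d_0r$. For $1\leq j\leq d-1$,
\[
\binom{k-1}{j-1}\Big/\binom{k-1}j=\frac j{k-j}\leq\frac1{a-1}.
\]
Hence (\ref{kneserexcess}) gives $\Delta(G)\leq n(a-1)^{-r}$. Since $n\leq2^{k_0r}$, we may take $\delta=\frac1{k_0}\log_2(a-1)$.
\end{IEEEproof}

\section{On the Sum of the Two Rates}
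\label{sec5}
When $n$ is a square, (\ref{sum}) is attained by a disjoint union of $\sqrt n$ cliques of size $\sqrt n$. For other $n$, integer rates lose an additive term to rounding. To avoid this loss, we build extremal graphs whose two rates can be prescribed almost freely.

Let $\Lambda_j$ be the least common multiple of $1,\ldots,j$. We use Hanson's bound $\Lambda_j<3^j$ \cite{Han}. We also use the fact that $\binom ji$ divides $\Lambda_j$ for $0\leq i\leq j$. This holds because, by Legendre's formula, every prime power that divides $\binom ji$ is at most $j$. It implies that $\Lambda_j\geq2^j/(j+1)$.

\begin{lemma}
\label{lempairs}
Let $r$ be a power of $p$, and put $L=\Lambda_r/r$. Let $a\geq3r^2$ be an integer multiple of $1/L$, and let $b$ be a positive integer multiple of $\Lambda_{3r}$. Then some undirected extremal graph $G$ has $\bv(G)=a$ and $\bv(\Gc)=b$.
\end{lemma}
\begin{IEEEproof}
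Say that an undirected graph $H$ has \textit{type} $(x,y)$ if it has $xy$ vertices, $\chi_f(H)\leq x$ and $\bs(H)\leq y$. By (\ref{product}) and (\ref{sandwich}), the complement of a graph of type $(a,b)$ has the required properties. Types can be combined in two ways.
\begin{itemize}
\item The disjoint union of $c$ copies of a graph of type $(x,y)$ has type $(x,cy)$.
\item The join of graphs of types $(x_1,y),\ldots,(x_c,y)$ has type $(x_1+\cdots+x_c,y)$. Fractional chromatic numbers add under joins. For the code, the sender adds the $c$ codewords of length $y$. Each receiver knows all messages outside its own part, so it can remove the other codewords.
\end{itemize}

For $d\in[r]$, the graph $\KG(2d+r,d)$ has type
\[
\left(2+\frac rd,\ \binom{2d+r-1}{d-1}\right),
\]
by Lemma \ref{lemkneser} and the proof of Theorem \ref{thmkneser}. The second entry divides $\Lambda_{3r}$, and hence divides $b$. Taking copies, we obtain a graph $H_d$ of type $(2+r/d,b)$. The edgeless graph $H_0$ on $b$ vertices has type $(1,b)$.

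The numbers $r/d$ with $d\in[r]$ generate the additive group $\frac1L\mathbb Z$. So there are integers $c_d$ with $0\leq c_d<d$ such that $a-\sum_dc_dr/d$ is an integer. Then
\[
c_0=a-\sum_{d=1}^rc_d\left(2+\frac rd\right)
\]
is an integer. It is nonnegative, because the sum is at most $\sum_d(2d+r)\leq3r^2$. The join of $c_d$ copies of $H_d$ for $d=0,\ldots,r$ has type $(a,b)$.
\end{IEEEproof}

\begin{theorem}
\label{thmsum}
For every $n$ there is an undirected graph $G$ on $n$ vertices with
\[
\bv(G)+\bv(\Gc)\leq2\sqrt n+O\bigl(n^{-1/(23p)}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $n\geq2^{22}$. Let $r\geq1$ be the largest power of $p$ with $2^{22r}\leq n$, so that $r>(\log_2n)/(22p)$. With $L=\Lambda_r/r$ we have
\[
\Lambda_{3r}<2^{5r}\leq\sqrt n,\qquad 1/L\leq r(r+1)2^{-r}.
\]

Let $b$ be the least multiple of $\Lambda_{3r}$ that is at least $\sqrt n$. Let $a$ be the least multiple of $1/L$ that is at least $n/b$. Then $b\leq2\sqrt n$, so $a\geq\sqrt n/2\geq2^{11r-1}\geq3r^2$. Lemma \ref{lempairs} gives a graph with $ab\geq n$ vertices and rates $a$ and $b$. Let $G$ be any of its induced subgraphs on $n$ vertices. The two rates of $G$ add up to at most $a+b$, and
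\begin{align*}
a+b-2\sqrt n&\leq\frac{(b-\sqrt n)^2}b+\frac1L\\
&\leq\frac{2^{10r}}{2^{11r}}+r(r+1)2^{-r}=O\bigl(2^{-22r/23}\bigr).
\end{align*}
The lower bound on $r$ completes the proof.
\end{IEEEproof}

\begin{remark*}
Theorem \ref{thmsum} fails if both graphs must use scalar linear codes, or if both must use fractional clique covers. Take $n=j^2+\lceil j/2\rceil$, so that $2\sqrt n=2j+\frac12+o(1)$. The integer $\bs(G)+\bs(\Gc)$ is at least $2j+1$ by (\ref{sum}). With $\sigma=\alpha(G)+\omega(G)$, the sum $\chi_f(G)+\chi_f(\Gc)$ is at least $\sigma$. It is also at least $n/\alpha(G)+n/\omega(G)\geq4n/\sigma$. One of these two bounds is at least $2j+1$.
\end{remark*}

\section{Discussion}
\label{discussion}
Over a fixed finite field, the product bound of \cite{BhK} is strict at every rate in $(2,3)$ and is attained at a dense set of rates in $[3,\infty)$. The sum bound is tight for all $n$ up to an additive $o(1)$.

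We have determined only the closure of the set of extremal rates, and not the set itself. We do not know whether every rational number above $3$ is the rate of an extremal graph over some field, or whether an irrational number can be. If no irrational rate is extremal, then (\ref{sum}) is attained exactly when $n$ is a square.

Inside the gap, Theorems \ref{thmgap} and \ref{thmnear} show that the excess of undirected graphs of a fixed rational rate in $(2,5/2)$ must grow polynomially but need not grow linearly. For a fixed rate in $[5/2,3)$ we have proved only a constant lower bound. It would be interesting to know whether the excess must grow with $n$ there too.

\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp. 1257--1264.
\bibitem{NoG} E. A. Nordhaus and J. W. Gaddum, ``On complementary graphs,'' \emph{Amer. Math. Monthly}, vol. 63, pp. 175--177, 1956.
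\bibitem{Fin} H.-J. Finck, ``On the chromatic numbers of a graph and its complement,'' in \emph{Theory of Graphs (Proc. Colloq., Tihany, 1966)}, Academic Press, 1968.
\bibitem{BH} J. I. Brown and R. Hoshino, ``Nordhaus-Gaddum inequalities for the fractional and circular chromatic numbers,'' \emph{Discrete Math.}, vol. 309, 2009.
\bibitem{Pee} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol. 16, no. 3, pp. 417--431, 1996.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, pp. 3544--3551, 2009.
\bibitem{BhK} Bhavana M and P. Krishnan, ``On index coding for complementary graphs with focus on circular perfect graphs,'' arXiv:1901.05898, 2019.
\bibitem{BC} B. Bukh and C. Cox, ``On a fractional version of Haemers' bound,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 6, 2019.
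\bibitem{CEG} A. Cabello, J. M. Estebaranz and G. Garc\'ia-Alcaine, ``Bell-Kochen-Specker theorem: a proof with 18 vectors,'' \emph{Phys. Lett. A}, vol. 212, pp. 183--187, 1996.
\bibitem{LBPC} P. Lison\v{e}k, P. Badziag, J. R. Portillo and A. Cabello, ``Kochen-Specker set with seven contexts,'' \emph{Phys. Rev. A}, vol. 89, 042101, 2014.
\bibitem{CMNR} D. Cui, L. Man\v{c}inska, S. S. Nezhadi and D. E. Roberson, ``Quantum perfect matchings,'' preprint, 2025.
\bibitem{Ros} M. Rosenfeld, ``Almost orthogonal lines in $E^d$,'' in \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series, vol. 4, 1991, pp. 489--492.
\bibitem{HX} H. Huang and Q. Xiang, ``Construction of storage codes of rates approaching one on triangle-free graphs,'' arXiv:2301.01668, 2023.
\bibitem{YBJ} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, pp. 1479--1494, 2011.
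\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Broadcasting with side information: bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, pp. 5811--5823, 2013.
\bibitem{GJS} A. Gy\'arf\'as, T. Jensen and M. Stiebitz, ``On graphs with strongly independent color-classes,'' \emph{J. Graph Theory}, vol. 46, pp. 1--14, 2004.
\bibitem{RW} D. K. Ray-Chaudhuri and R. M. Wilson, ``On $t$-designs,'' \emph{Osaka J. Math.}, vol. 12, pp. 737--744, 1975.
\bibitem{FW} P. Frankl and R. M. Wilson, ``Intersection theorems with geometric consequences,'' \emph{Combinatorica}, vol. 1, pp. 357--368, 1981.
\bibitem{BvE} A. E. Brouwer and C. A. van Eijl, ``On the $p$-rank of the adjacency matrices of strongly regular graphs,'' \emph{J. Algebraic Combin.}, vol. 1, pp. 329--346, 1992.
\bibitem{Han} D. Hanson, ``On the product of the primes,'' \emph{Canad. Math. Bull.}, vol. 15, pp. 33--37, 1972.
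\end{thebibliography}

\end{document}
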